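# The dissipation matrix and minimal noise in linear quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** To implement a proper real rational transfer matrix $G$ as a linear quantum system, one usually has to add noise fields to its inputs. For a fixed state-space model with fixed commutation relations, the number of fields is half the rank of a skew-symmetric dissipation matrix. How few will do if only $G$ is prescribed? We show that the minimum is the largest number of positive eigenvalues of $i(J-GJG^*)$ at any one frequency. No regularity assumption is needed, at most $\deg G$ modes are used, and no unstable poles are added. For generic $G$ we determine whether the minimum can be reached with a state space of least size; in general this question is NP-hard. If $G$ has no imaginary poles and the number of modes is unrestricted, the same number of fields suffices to approach the quantum limit on the added noise power.

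## 1. Introduction

A linear quantum system has to preserve commutation relations. For this reason, most transfer matrices can be built only if extra input fields, carrying nothing but noise, are admitted. This paper determines how many such fields a given transfer matrix requires. Our starting point is Schumacher's treatment [1] of a rank minimization problem raised by Willems [2].

Let $J$ denote a block diagonal matrix with blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, its size being determined by the context. A prime denotes transposition, and $X^*(s)=X(-s)'$. Consider the quantum stochastic system

$$dx=\hat Ax\,dt+\hat B\,dw,\qquad dy=\hat Cx\,dt+\hat D\,dw, \tag{1.1}$$

with real coefficients. It has $\nu$ *modes*, $q$ *input fields* and $p$ *output fields* if $x,w,y$ have $2\nu,2q,2p$ components. It is *physically realizable* [3], [4] if there is a real nonsingular skew-symmetric matrix $\hat\Theta$ such that

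$$\hat A\hat\Theta+\hat\Theta\hat A'+\hat BJ\hat B'=0,\qquad \hat\Theta\hat C'+\hat BJ\hat D'=0,\qquad \hat DJ\hat D'=J. \tag{1.2}$$

We allow every $\hat D$ that satisfies the last equation, so static squeezing is permitted.

Throughout,

$$G(s)=C(sI-A)^{-1}B+D$$

is a real $2p\times2m$ transfer matrix ($m,p\ge1$), given by a minimal realization of order $n$. There are no other standing assumptions. An *implementation of $G$ with $k$ noise fields* is a physically realizable system with $m+k$ input fields and a transfer matrix of the form $(G\ \ N)$. It has at least $n/2$ modes. We call it *admissible* if all zeros of the polynomial $\det(sI-\hat A)/\det(sI-A)$ lie in the open left half plane. An admissible implementation is stable if $G$ is, and it stabilizes every plant that $G$ stabilizes.

If $D=0$, then $k\ge p$, and a constant symplectic change of the noise inputs gives $N(\infty)=(I\ \ 0)$. This is the form used in [3], [5], where the first $p$ noise fields are the "direct feedthrough" noises.

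For a skew-symmetric matrix $\Theta$, define the *dissipation matrix*

$$F(\Theta)=\begin{pmatrix}A\Theta+\Theta A'+BJB'&\Theta C'+BJD'\\ C\Theta+DJB'&DJD'-J\end{pmatrix}. \tag{1.3}$$

For an implementation with exactly $n/2$ modes, the equations (1.2) can be written as $F(\hat\Theta)+VJV'=0$, where $V$ consists of the $2k$ noise columns of $\hat B$ and $\hat D$. So the number of noise fields is governed by the rank of $F$.

James, Nurdin and Petersen [3] showed that physical realizability can be achieved by adding noise. For $D=0$, Vuglar and Petersen [5] gave the rank formula for fixed $\Theta$. They also reduced the question whether $k=p$ is possible with $n/2$ modes to a skew-symmetric Riccati equation. Thien, Vuglar and Petersen [6] related that case to $J$-spectral factorization. The noiseless case is the subject of [7], and minimal dilations of static Gaussian channels are found in [8]. To our knowledge, the minimum for a prescribed transfer matrix has not been determined.

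Put

$$\Pi=J-GJG^*,\qquad \kappa=\max_\omega\ \big(\text{number of positive eigenvalues of } i\Pi(i\omega)\big), \tag{1.4}$$

where $\omega$ runs through the real numbers for which $i\omega$ is not a pole of $G$. The matrix $i\Pi(i\omega)$ is Hermitian. We shall prove that **the least number of noise fields is $\kappa$**, for every $G$.

In [1], under stabilizability and detectability assumptions, the least rank of a nonnegative dissipation matrix is shown to be the rank of a rational matrix, and it is attained at the optimal cost. Here there is no inequality and no optimal cost. Section 2 shows that the rank of $\Pi$ gives the wrong answer, and that subspaces must be admitted in place of matrices $\Theta$. In Section 3 we find a minimizing subspace. We use sesquilinear forms over $\mathbb R(s)$, as in [1], but the forms are now indefinite. The closest algebraic result known to us is that of Ran and Rodman [9], who determined the least size of symmetric factorizations of matrix polynomials. We need in addition a proper factor, control of its degree and poles, and a nonsingular commutation matrix. These are obtained in Section 4. Section 5 deals with the number of modes when $\Pi(\infty)$ is nonsingular, and Section 6 with the noise power when $G$ has no imaginary poles. The theorems are stated in Section 7.

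## 2. A lower bound for the number of noise fields

Let $\Psi(s)=(C(sI-A)^{-1}\ \ I)$. In the product $\Psi F(\Theta)\Psi^*$ the terms containing $\Theta$ cancel, and we are left with

$$\Psi F(\Theta)\Psi^*=-\Pi. \tag{2.1}$$

This identity does not use minimality.

**Lemma 1.** *Every implementation with $k$ noise fields satisfies $\Pi=NJN^*$ and $k\ge\kappa$.*

**Proof.** By (1.2), the dissipation matrix of the implementing system vanishes. Applying (2.1) to that system gives $GJG^*+NJN^*=J$. The $2k\times2k$ matrix $iJ$ has $k$ positive eigenvalues. Hence $i\Pi(i\omega)$ has at most $k$, first away from the poles of $N$, and then everywhere by continuity. ∎

Since $\Pi(-i\omega)$ is the complex conjugate of $\Pi(i\omega)$, the number of negative eigenvalues of $i\Pi(i\omega)$ is also at most $\kappa$. In particular, $2\kappa\ge\operatorname{rank}\Pi$.

Two examples with $n=2$, $B=2I$, $C=I$, $D=0$ show how the problem differs from the classical one.

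- If $A=-I+J$, then $i\Pi(i)$ has eigenvalues $1/5$ and $3$. Thus $2\kappa=4$, although $\operatorname{rank}\Pi=2$.
- If $A=\operatorname{diag}(-1,-2)$, then $\Pi$ has zero diagonal, and $\kappa=1$. But $\operatorname{rank}F(\theta J)=4$ for all real $\theta$, because $\theta^2-3\theta+4$ has no real zero. No matrix $\Theta$ attains the bound.

We therefore enlarge the set over which the rank is minimized. On vectors $(x,\xi,\eta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{2p}$, consider

$$M=\begin{pmatrix}0&-A'&-C'\\ A&BJB'&BJD'\\ C&DJB'&DJD'-J\end{pmatrix},\qquad E=\begin{pmatrix}E_0&0\\0&0\end{pmatrix},\qquad E_0=\begin{pmatrix}0&I\\I&0\end{pmatrix}. \tag{2.2}$$

A subspace is *neutral* for a form if the form vanishes on all pairs of its vectors. Let $\mathbf L$ be the set of $n$-dimensional subspaces of $\mathbb R^{2n}$ that are neutral for $E_0$. It contains $\mathcal X=\{(x,0)\}$ and $\mathcal Y=\{(0,\xi)\}$. For $\mathcal L\in\mathbf L$, put

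$$\rho(\mathcal L)=\text{rank of the form }M\text{ on }\mathcal L\times\mathbb R^{2p},\qquad d(\mathcal L)=\dim(\mathcal L\cap\mathcal X)+\dim(\mathcal L\cap\mathcal Y).$$

Clearly $d(\mathcal L)\le n$. If $\mathcal L$ is the graph $\{(\Theta\xi,\xi)\}$ of a skew-symmetric $\Theta$, then $\rho(\mathcal L)=\operatorname{rank}F(\Theta)$. The graphs of nonsingular $\Theta$ are exactly the subspaces with $d(\mathcal L)=0$.

## 3. Attaining the lower bound

We use a theorem of Witt [10]: *a nonsingular quadratic form in at least three variables over $\mathbb R(t)$ has a nontrivial zero if it is indefinite at all but finitely many real values of $t$.*

**Lemma 2.** *Let $\Phi$ be an $\ell\times\ell$ real rational matrix with $\Phi^*=-\Phi$, and let $0\le h\le\ell$. Suppose that, for all but finitely many real $\omega$, the matrix $i\Phi(i\omega)$ has at most $\ell-h$ eigenvalues of either sign. Then the form $v^*\Phi w$ has an $h$-dimensional neutral subspace in $\mathbb R^\ell(s)$.*

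**Proof.** We use induction on $h$, the case $h=0$ being trivial. If $\Phi$ is singular, split off a vector in its kernel and apply the induction hypothesis with $(\ell-1,h-1)$.

Otherwise $i\Phi(i\omega)$ is nonsingular and indefinite for all but finitely many $\omega$, so $\ell\ge2$. Put $t=s^2$, and write $v=v_0+sv_1$ with $v_0,v_1\in\mathbb R^\ell(t)$. Then $s\,v^*\Phi v$ is a quadratic form in $2\ell$ variables over $\mathbb R(t)$. At $t=-\omega^2$ it equals $i\omega\,\bar z'\Phi(i\omega)z$, where $z=v_0+i\omega v_1$. At $t=\sigma^2$ it equals $\sigma z_-'\Phi(\sigma)z_+$, where $z_\pm=v_0\pm\sigma v_1$. Both are nonsingular and indefinite, with finitely many exceptions.

Witt's theorem now gives $v\ne0$ with $v^*\Phi v=0$. Choose $w$ with $v^*\Phi w\neq0$. The form is nonsingular on the span of $v$ and $w$, and this plane accounts for one eigenvalue of each sign. Apply the induction hypothesis with $(\ell-2,h-1)$ to its orthogonal complement, and adjoin $v$. ∎

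The next lemma is a sesquilinear analogue of Amer's theorem on pairs of quadratic forms (see [11, Proposition 2.3]). The proof adapts the degree reduction used by Amer and Leep.

**Lemma 3.** *Let $M_1$ be real skew-symmetric and $E_1$ real symmetric, both of size $\ell$. If the form*

$$\varphi(v,w)=v^*(M_1-sE_1)w$$

*has an $h$-dimensional neutral subspace in $\mathbb R^\ell(s)$, then $M_1$ and $E_1$ have a common $h$-dimensional neutral subspace in $\mathbb R^\ell$.*

**Proof.** Among all polynomial bases $v_1,\dots,v_h$ of all such neutral subspaces, choose one for which the sum $\delta$ of the degrees $\delta_j=\deg v_j$ is least. The leading coefficient vectors $a_j$ are independent, since otherwise a polynomial combination would lower one degree. The highest coefficient of $\varphi(v_i,v_j)$ gives $a_i'E_1a_j=0$. If $\delta=0$ we are done.

Suppose that $\delta_1>0$, and put $a=a_1$ and $f_j=\varphi(a,v_j)$. Then

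$$\varphi(a,a)=0,\qquad \varphi(v_j,a)=-f_j^*,\qquad \deg f_j\le\delta_j.$$

Not all $f_j$ vanish, for otherwise $a,v_2,\dots,v_h$ would be a better choice. Let $\beta$ be the coefficient of $s^{\delta_1}$ in $f_1$.

If $\beta\neq0$, the invertible linear map $v\mapsto v-\beta^{-1}\varphi(a,v)a$ preserves $\varphi$. It raises none of the degrees $\delta_j$ and lowers $\delta_1$, a contradiction.

If $\beta=0$, let $\mathcal W$ be the span of the $v_j$. Since some $f_j\ne0$, we have $a\notin\mathcal W$, and

$$\mathcal W_1=\operatorname{span}(a)+\{v\in\mathcal W:\varphi(a,v)=0\}$$

is neutral of dimension $h$. Its $h$th exterior power is spanned by

$$\sum_j(-1)^jf_j\ a\wedge v_1\wedge\dots\wedge v_{j-1}\wedge v_{j+1}\wedge\dots\wedge v_h. \tag{3.1}$$

Every term has degree less than $\delta$, because $\deg f_1<\delta_1$ and $\deg(a\wedge v_1)<\delta_1$. By Forney's theorem [12], $\mathcal W_1$ has a polynomial basis whose maximal minors are coprime and have greatest degree equal to the sum of the degrees of the basis vectors. The vector (3.1) is a nonzero polynomial multiple of the vector of these minors. That sum of degrees is therefore less than $\delta$, again a contradiction. ∎

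**Lemma 4.** *There exists $\mathcal L\in\mathbf L$ with $\rho(\mathcal L)\le2\kappa$.*

**Proof.** The leading $2n\times2n$ block of $M-sE$ is nonsingular over $\mathbb R(s)$, and its Schur complement is $-\Pi$. The block has an $n$-dimensional neutral subspace. So, for all but finitely many $\omega$, the matrix $i(M-i\omega E)$ has at most $n+\kappa$ eigenvalues of either sign.

Take $M_1=\operatorname{diag}(M,J)$ and $E_1=\operatorname{diag}(E,0)$, with $J$ of size $2\kappa$. Lemma 2 applies to $M_1-sE_1$ with $\ell=2n+2p+2\kappa$ and $h=n+2p$. Lemma 3 then gives a common neutral subspace $\mathcal M\subset\mathbb R^{2n+2p}\times\mathbb R^{2\kappa}$ of dimension $n+2p$.

Let $\mathcal Z=\{z:(0,z)\in\mathcal M\}$ have dimension $j$. The projection $\mathcal M_0$ of $\mathcal M$ on the first factor has dimension $n+2p-j$. The projection on the second factor lies in the $J$-orthogonal complement of the $J$-neutral subspace $\mathcal Z$, where $J$ has rank $2\kappa-2j$. Hence $M$ has rank at most $2\kappa-2j$ on $\mathcal M_0$.

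Now $\mathcal M_0$ is neutral for $E$, and the maximal neutral subspaces of $E$ are the spaces $\mathcal L\times\mathbb R^{2p}$ with $\mathcal L\in\mathbf L$. Enlarge $\mathcal M_0$ to one of them. This adds $j$ dimensions, so it raises the rank of $M$ by at most $2j$. ∎

## 4. Subspaces and implementations

We begin with a known fact (cf. [7]), whose proof is short.

**Lemma 5.** *If $\Gamma$ is square, proper and real rational, and $\Gamma J\Gamma^*=J$, then every minimal realization of $\Gamma$ is physically realizable.*

**Proof.** Since $\Gamma(\infty)$ is symplectic, we may assume that the realization is $(\hat A,\hat B,\hat C,I)$. Apply the state space isomorphism theorem to the two sides of $\Gamma^{-1}=J\Gamma^*J^{-1}$. It gives a unique matrix $\hat\Theta$, necessarily nonsingular, such that

$$\hat A\hat\Theta+\hat\Theta\hat A'+\hat BJ\hat B'=0,\qquad\hat\Theta\hat C'=-\hat BJ,\qquad \hat C\hat\Theta=-J\hat B'.$$

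The matrix $-\hat\Theta'$ satisfies the same equations, so $\hat\Theta$ is skew-symmetric. ∎

We shall work with realizations of $G$ of the form

$$A_1=\begin{pmatrix}A&A_{12}\\0&A_{22}\end{pmatrix},\qquad B_1=\begin{pmatrix}B\\0\end{pmatrix},\qquad C_1=(C\ \ C_2). \tag{4.1}$$

Let $F_1$ be the dissipation matrix of such a realization at a skew-symmetric $\Theta_1$. For $w=(\xi,\zeta,\eta)$, write $\Theta_1(\xi,\zeta)=(x,x_2)$, and define $Tw=(x,\xi,\eta)$ and $Zw=x_2$. Substitution in (1.3) gives

$$F_1=T'MT+KZ-Z'K',\qquad K=\begin{pmatrix}A_{12}\\A_{22}\\C_2\end{pmatrix}. \tag{4.2}$$

**Lemma 6.** *If $\mathcal L\in\mathbf L$ and $\rho(\mathcal L)\le2k$, then $G$ has an admissible implementation with $k$ noise fields and at most $(n+d(\mathcal L))/2$ modes.*

**Proof.** *Step 1: states that the signal does not reach.* Let the columns of $P_1$ be an orthonormal basis of $\{x:(x,0)\in\mathcal L\}$. By neutrality and a dimension count, there is a skew-symmetric $\Theta$ with $\Theta P_1=0$ such that

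$$\mathcal L=\{(\Theta\xi+P_1\zeta,\ \xi):P_1'\xi=0\}.$$

In (4.2) take

$$\Theta_1=\begin{pmatrix}\Theta&P_1\\-P_1'&0\end{pmatrix}.$$

Its kernel has dimension $\dim(\mathcal L\cap\mathcal Y)$. We have $Z=-Q'$ with $Q'=(P_1'\ \ 0\ \ 0)$, and $T$ maps $\ker Q'$ onto $\mathcal L\times\mathbb R^{2p}$.

Since $\rho(\mathcal L)\le2k$, there is a real matrix $V_0$ with $2k$ columns such that $\ker Q'$ is neutral for $T'MT+V_0JV_0'$. It remains neutral for

$$Y=T'MT+VJV',\qquad V=V_0+QL_1,$$

whatever the matrix $L_1$. Define the unknown blocks in (4.1) by $K=YQ-\tfrac12QQ'YQ$. Then

$$KQ'-QK'=Y-(I-QQ')Y(I-QQ')=Y,$$

so $F_1+VJV'=0$. Use $V$ as the matrix of noise columns, and write $\tilde B$ and $\hat D$ for the enlarged input and feedthrough matrices. The system $(A_1,\tilde B,C_1,\hat D)$ satisfies (1.2) with the possibly singular matrix $\Theta_1$.

The middle block row $V_2$ of $V$ does not depend on $L_1$, and the formula for $K$ shows that $A_{22}$ is a fixed matrix plus $V_2JL_1'$. Choose $L_1$ so that the controllable eigenvalues of $(A_{22},V_2)$ lie in the open left half plane.

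*Step 2: states that the output does not see.* We supply conjugate variables for $\ker\Theta_1$, as in the augmentation procedure of [3]. Let the columns of $P$ be an orthonormal basis of this kernel, and put

$$\hat\Theta=\begin{pmatrix}\Theta_1&P\\-P'&0\end{pmatrix},\quad \hat A=\begin{pmatrix}A_1&0\\A_{31}&A_{33}\end{pmatrix},\quad \hat B=\begin{pmatrix}\tilde B\\B_3\end{pmatrix},\quad\hat C=(C_1\ \ 0).$$

The matrix $\hat\Theta$ is nonsingular and has size $n+d(\mathcal L)$. Choose rows $D_c$ that complete $\hat D$ to a square symplectic matrix. For an arbitrary $L_2$, define

$$B_3=-P'C_1'J\hat D+L_2D_c,\qquad (A_{31}\ \ A_{33})\,\hat\Theta=\big(P'A_1'-B_3J\tilde B'\ \ \ -\tfrac12B_3JB_3'\big). \tag{4.3}$$

Block multiplication verifies (1.2). These equations continue to hold when we append outputs with the matrices $C_c=-D_cJ\hat B'\hat\Theta^{-1}$ and $D_c$.

We have $\hat\Theta\binom P0=\binom0{-I}$. It follows that the last block column of $C_c$ is $C_3=D_cJ\tilde B'P$, and that

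$$A_{33}=-P'A_1'P+B_3J\tilde B'P.$$

So $A_{33}$ is a fixed matrix plus $L_2C_3$. Choose $L_2$ so that the observable eigenvalues of $(C_3,A_{33})$ lie in the open left half plane.

*Step 3: removal of hidden states.* The square transfer matrix $\Gamma$ just constructed satisfies $\Gamma J\Gamma^*=J$, by (2.1). In view of the triangular structure, the uncontrollable part of $(A_{22},V_2)$ and the unobservable part of $(C_3,A_{33})$ can be deleted without changing $\Gamma$. The characteristic polynomial of a minimal realization of $\Gamma$ therefore divides $\det(sI-A)$ times a stable polynomial. It is divisible by $\det(sI-A)$, because $G$ is a block of $\Gamma$. Apply Lemma 5 and discard the appended outputs. ∎

The construction has an exact converse.

**Lemma 7.** *If $G$ has an implementation with $k$ noise fields and $\nu$ modes, then some $\mathcal L\in\mathbf L$ satisfies $\rho(\mathcal L)\le2k$ and $n+d(\mathcal L)\le2\nu$.*

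**Proof.** Factor out the unobservable subspace of the implementation. The remaining system, of order $n_1$ say, satisfies (1.2) with a principal submatrix $\Theta_1$ of $\hat\Theta$, taken in suitable coordinates. Since $\hat\Theta$ is nonsingular, $\dim\ker\Theta_1\le2\nu-n_1$. Separating the states that are reachable from the signal input gives the form (4.1), with $\operatorname{rank}F_1\le2k$. Put

$$\mathcal L=\{(x,\xi):\Theta_1(\xi,\zeta)=(x,0)\text{ for some }\zeta\}.$$

This subspace is neutral for $E_0$. Let $r$ be the rank of the second block row of $\Theta_1$, which is also the rank of its second block column. The pairs $(\xi,\zeta)$ occurring in the definition form a space of dimension $n_1-r$. Those that give $(x,\xi)=0$ form a space of dimension $n_1-n-r$. Hence $\dim\mathcal L=n$.

Restricting (4.2) to $\ker Z$ gives $\rho(\mathcal L)\le2k$. Finally, $\dim(\mathcal L\cap\mathcal X)\le n_1-n$ and $\dim(\mathcal L\cap\mathcal Y)\le\dim\ker\Theta_1\le2\nu-n_1$. ∎

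## 5. The number of modes in the regular case

In this section we assume that $n\ge1$ and that $\Delta=DJD'-J$ is nonsingular, as it is when $D=0$. The Schur complement of $\Delta$ in $M$ is $M_0=E_0H$, where

$$H=\begin{pmatrix}A_0&R\\S&-A_0'\end{pmatrix},\qquad \begin{aligned}A_0&=A-BJD'\Delta^{-1}C,\qquad S=C'\Delta^{-1}C,\\ R&=B(J-JD'\Delta^{-1}DJ)B'.\end{aligned} \tag{5.1}$$

Thus $\rho(\mathcal L)$ is $2p$ plus the rank of $M_0$ on $\mathcal L$. It equals $2p$ if and only if $\mathcal L$ is $H$-invariant. For a graph, this is the Riccati equation

$$A_0\Theta+\Theta A_0'+R-\Theta S\Theta=0. \tag{5.2}$$

Let $\mathbf L_{\mathbb C}$ be the set of $n$-dimensional subspaces of $\mathbb C^{2n}$ that are neutral for the bilinear form $E_0$. We recall [13] that it is a smooth projective variety with two components, called *families*. Two subspaces belong to the same family if and only if the dimension of their intersection has the parity of $n$. Consequently $d(\mathcal L)\equiv n \pmod 2$. We say that two members of $\mathbf L_{\mathbb C}$ are *in general position* if their intersection has dimension at most one.

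Suppose that $H$ has simple eigenvalues. They can be written as $\pm\lambda_1,\dots,\pm\lambda_n$. The eigenvectors $e_j^\pm$ can be scaled so that the only nonzero $E_0$-products among them are $(e_j^+)'E_0e_j^-=1$. There are $2^n$ invariant members of $\mathbf L_{\mathbb C}$, each spanned by one vector from every pair. Changing one of these choices changes the family.

Every $\mathcal L_0\in\mathbf L_{\mathbb C}$ is complementary to one of these invariant subspaces. To see this, let $\mathcal E$ be the span of all the $e_j^+$. Choose some of the $e_j^+$ so that they span a complement of $\mathcal L_0\cap\mathcal E$ in $\mathcal E$, and take $e_j^-$ for the other indices. A vector of $\mathcal L_0$ in the resulting span is orthogonal to $\mathcal E$. It therefore lies in $\mathcal E$, and so it is zero.

**Lemma 8.** *Let $H$ be a complex matrix with simple eigenvalues such that $M_0=E_0H$ is skew-symmetric, and let $r\ge1$. Let $\mathcal V$ be the set of pairs $(\mathcal L,v)$, where $\mathcal L\in\mathbf L_{\mathbb C}$ and $v:\mathcal L\to\mathbb C^{2r}$ is linear, such that*

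$$f'M_0g=(vf)'J(vg)\qquad(f,g\in\mathcal L).$$

*Then $\mathcal V$ is a complex manifold with one component over each family. For every $\mathcal L_0\in\mathbf L_{\mathbb C}$, the pairs for which $\mathcal L$ and $\mathcal L_0$ are not in general position form a nowhere dense analytic subset.*

**Proof.** Take an invariant $\mathcal I\in\mathbf L_{\mathbb C}$, and label the eigenvalues so that it is spanned by the $e_j^-$. The members of $\mathbf L_{\mathbb C}$ complementary to $\mathcal I$ have bases $f_j=e_j^++\sum_i\theta_{ij}e_i^-$, with $(\theta_{ij})$ skew-symmetric. For these the defining equations read

$$-(\lambda_i+\lambda_j)\theta_{ij}=(vf_i)'J(vf_j).$$

As $\lambda_i+\lambda_j\ne0$, the vectors $vf_j$ are free coordinates. So $\mathcal V$ is covered by $2^n$ charts, each a copy of $\mathbb C^{2rn}$.

Change $\mathcal I$ at two indices $i,j$. The subspace $\mathcal L$ is complementary to the new invariant subspace precisely when $\theta_{ij}\ne0$, and this occurs because $r\geq1$. The two charts therefore meet. It follows that the part of $\mathcal V$ over each family is connected.

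It remains to find, in each component, one point in general position with $\mathcal L_0$. Take $v=0$, together with an invariant complement of $\mathcal L_0$ or with that complement changed at one index. ∎

**Lemma 9.** *If the matrix $H$ in (5.1) has simple eigenvalues and $k\ge\max(\kappa,p+1)$, then some $\mathcal L\in\mathbf L$ satisfies $\rho(\mathcal L)\le2k$ and $d(\mathcal L)\le1$.*

**Proof.** Put $r=k-p$. By Lemma 4, $M_0$ has rank at most $2r$ on some real $\mathcal L$. There is a hyperplane of $\mathcal L$ on which its rank is at most $2r-2$: take one containing the radical, or any hyperplane if the form is zero. This hyperplane lies in exactly one other member of $\mathbf L$. That member belongs to the other family, and $M_0$ has rank at most $2r$ on it. Thus both components of $\mathcal V$ contain real points.

Complex conjugation is an antiholomorphic involution of $\mathcal V$. Near a fixed point it is ordinary conjugation in suitable holomorphic coordinates. Hence the real points of a component are not contained in a nowhere dense analytic subset. By Lemma 8, we can choose a real point whose subspace lies in the family of $\mathcal Y$ and is in general position with both $\mathcal X$ and $\mathcal Y$. Its intersection with $\mathcal X$ has even dimension, so it is zero. ∎

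The case $\kappa=p$ remains. We first treat it generically.

**Lemma 10.** *Fix $n,m,p$ and $D$. For all $(A,B,C)$ outside a proper algebraic subset, $A$ is nonsingular, $H$ has simple eigenvalues, and every invariant member of $\mathbf L_{\mathbb C}$ is in general position with $\mathcal X$ and with $\mathcal Y$.*

**Proof.** Each property fails on an algebraic set of complex triples; for the last one this follows because $\mathbf L_{\mathbb C}$ is projective. So it suffices to find one complex triple with the last two properties.

Apply Lemma 8 with $r=1$ to $\operatorname{diag}(1,\dots,n,-1,\dots,-n)$. Choose two points of $\mathcal V$ whose subspaces are in general position with all invariant members of $\mathbf L_{\mathbb C}$ and with each other. Choose their families so that they are complementary. In dual bases of these two subspaces, the matrix takes the form (5.1), with $R$ and $S$ of rank at most two.

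The skew-symmetric matrix $J-JD'\Delta^{-1}DJ$ is nonsingular, as one sees from the two Schur complements of $\begin{pmatrix}J&JD'\\DJ&\Delta\end{pmatrix}$. We can therefore solve (5.1) for $B$ and $C$, and then for $A$. ∎

With $\operatorname{Pf}$ denoting the Pfaffian, define

$$\tau=\det A\cdot\operatorname{Pf}\Pi(0)/\operatorname{Pf}\Pi(\infty). \tag{5.3}$$

**Lemma 11.** *Suppose that the properties in Lemma 10 hold. Then $\kappa=p$ if $H$ has no imaginary eigenvalue, and $\kappa>p$ otherwise. In the first case, the minimum of $d(\mathcal L)$ subject to $\rho(\mathcal L)=2p$ equals $2$ if $H$ has no real eigenvalue and $\tau<0$. It is at most $1$ otherwise.*

**Proof.** An invariant member of $\mathbf L_{\mathbb C}$ contains exactly one eigenvector from each pair. If some pair of eigenvalues is imaginary, the two eigenvectors are conjugate, so no such member is real. Lemma 4 then gives $\kappa>p$. If there is no imaginary pair, the stable subspace belongs to $\mathbf L$, and Lemmas 1, 4 and 6 give $\kappa=p$.

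Assume the latter. For odd $n$, the matrix $H$ has a real eigenvalue, and every invariant $\mathcal L$ has $d(\mathcal L)=1$. For even $n$, the invariant subspaces have $d=0$ in the family of $\mathcal Y$ and $d=2$ in the other family. If there is a real pair of eigenvalues, changing the choice at this pair gives real invariant subspaces in both families.

Suppose finally that there is no real eigenvalue, so that $n$ is even. A complex invariant subspace $\mathcal I$ in the family of $\mathcal Y$ is the graph of a solution $\Theta$ of (5.2), and $\det(H|_{\mathcal I})=\det(A_0-\Theta S)$. Congruence by $\begin{pmatrix}I&\Theta\\0&I\end{pmatrix}$ makes the lower right block of $M_0$ zero and its lower left block $A_0-\Theta S$. Computing $\operatorname{Pf}M$ from its two Schur complements, we obtain

$$c\det(A_0-\Theta S)\operatorname{Pf}(-\Pi(\infty))=\operatorname{Pf}M=c\det A\,\operatorname{Pf}(-\Pi(0)),$$

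where $c=\pm1$ depends only on $n$. Hence $\det(H|_{\mathcal I})=\tau$ in the family of $\mathcal Y$, and it equals $-\tau$ in the other family. On a real invariant subspace the determinant is positive, since the eigenvalues occur in conjugate pairs. So the real invariant subspaces have $d=0$ if $\tau>0$, and $d=2$ if $\tau<0$. ∎

Without genericity, the case $\kappa=p$ contains a hard combinatorial problem. In *positive one-in-three satisfiability*, one is given clauses consisting of three Boolean variables each, and asks for an assignment that makes exactly one variable in every clause true. This problem is NP-complete [14].

**Lemma 12.** *From an instance of this problem one can compute, in polynomial time, a rational minimal triple $(A,B,C)$ with the following properties for $D=0$. The matrix $A$ is stable, and $H$ has simple eigenvalues, none of them imaginary. Equation (5.2) has a real nonsingular skew-symmetric solution if and only if the instance is satisfiable.*

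**Proof.** Introduce one *block* for every clause, and one for every occurrence of a variable in a clause. Let there be $b$ blocks. Give block $j$ two coordinates $(j,1)$ and $(j,2)$, so that $n=2b$. Define skew-symmetric matrices $P$ and $Q$ by the following entries, their skew counterparts, and zeros elsewhere.

- $P$ has the entry $1$ at $((c,t),(o,t))$, for $t=1,2$, whenever $o$ is an occurrence in the clause $c$.
- The occurrences $o_1,\dots,o_l$ of each variable are ordered cyclically, and $Q$ has the entry $1$ at each $((o_i,2),(o_{i+1},1))$.

Let $\mathcal S$ be a set of blocks. The principal submatrix of $Q$ on the complement of $\mathcal S$ is nonsingular precisely when $\mathcal S$ contains all clauses and, for each variable, all or none of its occurrences. Given this, the principal submatrix of $P$ on $\mathcal S$ is nonsingular precisely when $\mathcal S$ contains exactly one occurrence from each clause. So both submatrices are nonsingular for some $\mathcal S$ if and only if the instance is satisfiable.

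Let $\Lambda$ be block diagonal with the $2\times2$ blocks $-I+jJ$, $j=1,\dots,b$. Put $\varepsilon=1/(100b)$, $T_0=(I-\varepsilon^2PQ)^{-1}$, and

$$H_0=\begin{pmatrix}\Lambda&0\\0&-\Lambda'\end{pmatrix},\qquad U=\begin{pmatrix}I&\varepsilon Q\\\varepsilon T_0P&T_0\end{pmatrix},\qquad H=UH_0U^{-1}.$$

We have $UE_0U'=E_0$. Hence $H=\begin{pmatrix}A&R\\S&-A'\end{pmatrix}$ with $R$ and $S$ skew-symmetric, and its eigenvalues are $\pm1\pm ij$. From $\|P\|\le2$ and $\|Q\|\le1$ we see that $U$ and $U^{-1}$ are within $4\varepsilon$ of $I$. As $\|H_0\|\le2b$, this gives $\|A-\Lambda\|<1$, so $A+A'<0$.

Take $m=p=n$, and order the components of the fields so that $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The matrices $B=(I\ \ -\tfrac12R)$ and $C'=(I\ \ -\tfrac12S)$ give a minimal triple with $BJB'=R$ and $C'JC=S$.

The $H$-invariant members of $\mathbf L$ are the spaces $U\mathcal I_{\mathcal S}$, where $\mathcal I_{\mathcal S}$ consists of the pairs $(x,\xi)$ with $x$ supported on $\mathcal S$ and $\xi$ on its complement. We have $d(U\mathcal I_{\mathcal S})=0$ if and only if both $x+\varepsilon Q\xi$ and $\varepsilon Px+\xi$ are injective on $\mathcal I_{\mathcal S}$. These are the two nonsingularity conditions considered above. ∎

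## 6. The power of the added noise

Suppose that $G$ has no imaginary poles. Let $W$ be a strictly proper real rational weight with $2p$ columns and no imaginary poles. With the noise fields in the vacuum state, the added noise has spectral density $NN^*$ in the usual normalization. Define

$$\mathcal P=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}(WNN^*W^*)(i\omega)\,d\omega,\qquad \mathcal P_0=\frac1{2\pi}\int_{-\infty}^\infty\|(W\Pi W^*)(i\omega)\|_1\,d\omega, \tag{6.1}$$

where $\|\cdot\|_1$ is the trace norm. Since $\Pi=NJN^*$ and $J$ is orthogonal, every implementation has $\mathcal P\ge\mathcal P_0$. This is the quantum limit of Caves [15], applied at each frequency.

**Lemma 13.** *Given an admissible implementation and $\varepsilon>0$, there is an admissible implementation with the same number $k$ of noise fields, the same $N(\infty)$, and $\mathcal P<\mathcal P_0+\varepsilon$.*

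**Proof.** We may assume that $k\ge1$. Put $\Sigma(\omega)=(N^*W^*WN)(i\omega)$. This function is integrable and continuous, and it vanishes at infinity. For $\delta>0$, define

$$Z=(\Sigma+\delta I)^{1/2},\qquad Y=Z^{-1}\,|iZJZ|\,Z^{-1}.$$

Then $Y$ is positive definite and continuous, with $YJY=J$, $Y(-\omega)=\overline{Y(\omega)}$ and $Y(\infty)=I$. Moreover,

$$\operatorname{tr}\big((\Sigma+\delta I)Y\big)=\|ZJZ\|_1\le\operatorname{tr}\Sigma+2k\delta.$$

Since $\det Y=1$, we have $\operatorname{tr}Y\ge2k$, and so $\operatorname{tr}(\Sigma Y)\le\operatorname{tr}\Sigma$. As $\delta\to0$, the norm $\|ZJZ\|_1$ tends to $\|\Sigma^{1/2}J\Sigma^{1/2}\|_1=\|W\Pi W^*\|_1$. By the reverse Fatou lemma, we can fix $\delta$ so that

$$\frac1{2\pi}\int\operatorname{tr}(\Sigma Y)\,d\omega<\mathcal P_0+\varepsilon.$$

Let $X=(Y^{1/2}-I)(Y^{1/2}+I)^{-1}$. It is Hermitian, anticommutes with $J$, vanishes at infinity, and has supremum norm less than one. Its real part is even in $\omega$ and its imaginary part is odd. Expand these parts in bases of the real symmetric and the real skew-symmetric matrices that anticommute with $J$. By the Stone–Weierstrass theorem, the coefficients can be approximated uniformly by rational functions of the same parity that have no real poles and vanish at infinity.

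With $s=i\omega$, this gives a real rational matrix $X_1(s)$, close to $X$ on the imaginary axis, with $X_1^*=X_1$ and $X_1J=-JX_1$. The matrix $U=(I+X_1)(I-X_1)^{-1}$ has no imaginary poles and satisfies $UJU^*=J$ and $U(\infty)=I$. Also $UU^*$ is uniformly close to $Y$ on the axis.

Multiply $U$ by a real scalar all-pass function, equal to $1$ at infinity, so as to make it stable. This changes neither $UJU^*$ nor $UU^*$. Realize $U$ by Lemma 5, and let the noise fields pass through it before they enter the given implementation. The series connection satisfies (1.2) with a block diagonal $\hat\Theta$, and it is admissible. Its noise transfer matrix is $NU$, which gives $\mathcal P<\mathcal P_0+\varepsilon$ if the approximation is close enough. ∎

## 7. Main results

The preceding lemmas give four theorems.

**Theorem 1.** *Let $G$ be any proper real rational $2p\times2m$ matrix, of McMillan degree $n$. The least number of noise fields in an implementation of $G$ is the number $\kappa$ defined in (1.4). It is attained by an admissible implementation with at most $n$ modes. For every $n$, there is a $G$ for which $n$ modes are needed to attain it.*

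The first two statements follow from Lemmas 1, 4 and 6. For the last, take $G=\operatorname{diag}(g,0)$, with $g$ a stable, strictly proper scalar function of degree $n$. Then $\kappa=p=1$ and $H=\operatorname{diag}(A,-A')$. Every invariant subspace is the sum of its intersections with $\mathcal X$ and $\mathcal Y$. So $\rho(\mathcal L)=2$ forces $d(\mathcal L)=n$, and Lemma 7 applies.

In particular, $2p$ noise fields always suffice, whatever the degree of $G$. If extra modes are allowed, a strictly proper $G$ can be implemented with direct feedthrough noise alone if and only if $i\Pi(i\omega)$ never has more than $p$ positive eigenvalues.

**Theorem 2.** *Let $n\geq1$, let $DJD'-J$ be nonsingular, and define $H$ by (5.1).*

*(a) If $H$ has simple eigenvalues, then $G$ has an admissible implementation with $\lceil n/2\rceil$ modes and $\max(\kappa,p+1)$ noise fields.*

*(b) Fix $D$ and the dimensions, and let $(A,B,C)$ lie outside the proper algebraic subset of Lemma 10. The least number of modes in an implementation with $\kappa$ noise fields is $n/2+1$ if $H$ has neither real nor imaginary eigenvalues and the number $\tau$ in (5.3) is negative. In all other cases it is $\lceil n/2\rceil$.*

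This follows from Lemmas 6, 7, 9 and 11. The exceptional case in (b) occurs on a nonempty open set. In the second example of Section 2, the eigenvalues of $H$ are $(\pm1\pm i\sqrt7)/2$ and $\tau=-2$. There one mode requires two noise fields, while two modes require only one. Explicitly, one may take

$$G=\operatorname{diag}\Big(\frac2{s+1},\frac2{s+2}\Big),\qquad N=\operatorname{diag}\Big(\frac{s-1}{s+1},\frac{s^2+s+2}{(s+1)(s+2)}\Big).$$

**Theorem 3.** *It is NP-hard to decide whether a strictly proper $G$, given by a minimal realization with rational entries, has an implementation with $n/2$ modes and $p$ noise fields. This remains true when $G$ is stable and $H$ has simple eigenvalues, none of them imaginary.*

This is Lemma 12. Unless P = NP, there is thus no polynomial-time test for whether the one possibly superfluous field in Theorem 2(a) can be saved.

**Theorem 4.** *Suppose that $G$ has no imaginary poles, and let $W$ be a strictly proper real rational weight without imaginary poles. The infimum of the noise power $\mathcal P$ over all implementations of $G$ is the number $\mathcal P_0$ in (6.1). The infimum is unchanged if only admissible implementations with $\kappa$ noise fields, and any number of modes, are allowed.*

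To obtain this, apply Lemma 13 to the implementation of Theorem 1.

## 8. Conclusions

Rank minimization for the dissipation matrix answers the quantum implementation problem once graphs are replaced by arbitrary maximal neutral subspaces. By Lemmas 6 and 7, the rank on such a subspace counts noise fields, and its intersections with two fixed subspaces count the extra states.

Some questions are left open. For nongeneric $G$, in particular when $H$ has multiple eigenvalues or $\Pi(\infty)$ is singular, we know the least number of noise fields, but we describe its trade-off with the number of modes only through Lemmas 6 and 7. Theorem 4 gives no bound on the number of modes needed to come within $\varepsilon$ of the quantum limit. Finally, Section 3 relies on algebra over $\mathbb R(s)$. A numerically stable construction of the minimizing subspace, working directly on the pencil $M-sE$, would be valuable.

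## References

[1] J.M. Schumacher, The role of the dissipation matrix in singular optimal control, *Systems Control Lett.* 2 (1983) 262–266.

[2] J.C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971) 621–634.

[3] M.R. James, H.I. Nurdin and I.R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control* 53 (2008) 1787–1803.

[4] H.I. Nurdin and N. Yamamoto, *Linear Dynamical Quantum Systems* (Springer, 2017).

[5] S.L. Vuglar and I.R. Petersen, Quantum noises, physical realizability and coherent quantum feedback control, *IEEE Trans. Automat. Control* 62 (2017) 998–1003; arXiv:1501.05044.

[6] R.T.Y. Thien, S.L. Vuglar and I.R. Petersen, A J-spectral factorization condition for the physical realizability of a transfer function matrix with only direct feedthrough quantum noise, arXiv:2209.01730.

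[7] A.J. Shaiju and I.R. Petersen, A frequency domain condition for the physical realizability of linear quantum systems, *IEEE Trans. Automat. Control* 57 (2012) 2033–2044.

[8] F. Caruso, J. Eisert, V. Giovannetti and A.S. Holevo, The optimal unitary dilation for bosonic Gaussian channels, arXiv:1009.1108.

[9] A.C.M. Ran and L. Rodman, Factorization of matrix polynomials with symmetries, *SIAM J. Matrix Anal. Appl.* 15 (1994) 845–864.

[10] E. Witt, Theorie der quadratischen Formen in beliebigen Körpern, *J. Reine Angew. Math.* 176 (1937) 31–44.

[11] J.-L. Colliot-Thélène, Retour sur l'arithmétique des intersections de deux quadriques, with an appendix by A. Kuznetsov, arXiv:2208.04121.

[12] G.D. Forney, Jr., Minimal bases of rational vector spaces, with applications to multivariable linear systems, *SIAM J. Control* 13 (1975) 493–520.

[13] C. Chevalley, *The Algebraic Theory of Spinors* (Columbia University Press, 1954).

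[14] T.J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing* (1978) 216–226.

[15] C.M. Caves, Quantum limits on noise in linear amplifiers, *Phys. Rev. D* 26 (1982) 1817–1839.
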